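\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=2.2cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\DF}{\mathbb{DF}}
\newcommand{\DQ}{\mathbb{DQ}}
\newcommand{\ER}{\exists\mathbb R}
\newcommand{\ii}{\mathbf i}
\newcommand{\jj}{\mathbf j}
\newcommand{\kk}{\mathbf k}
\newcommand{\vx}{\mathbf x}
\newcommand{\vp}{\mathbf p}
\newcommand{\ve}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\ma}{\mathtt m_a}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sdet}{Sdet}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Retr}{Re\,tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

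\title{Schur Triangularization of Non-Hermitian\\ Dual Quaternion Matrices is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-Hermitian dual quaternion matrix (DQM) need not have a Schur decomposition, and deflating an eigenvalue can destroy one that existed. This paper determines the computational complexity of the problem. For every fixed $k$, one can decide in polynomial time whether $k$ eigenvalues can be deflated in succession. In contrast, deciding whether a Schur decomposition exists is complete for the existential theory of the reals, and hence NP-hard. This holds even if the standard and dual parts have entries in $\{0,\pm1\}$ and the standard part has square zero, whereas a diagonalizable standard part always guarantees a decomposition. For the same matrices and every fixed $0<\eta<1$, it is just as hard to tell whether all $n$ eigenvalues or fewer than $n^\eta$ can be deflated. We also treat inexact computation. Unless $\mathrm P=\mathrm{NP}$, no algorithm polynomial in $n$ and $\log(1/\delta)$ reduces the residual to $\delta$ with a transformation of size $2^{\mathrm{poly}(n)}\delta^{-c}$, for an absolute constant $c>0$, even when an exact decomposition of size $2^{\mathrm{poly}(n)}$ exists. The key to our analysis is an equivalence between triangularizing a graded dual matrix and completing an ordinary matrix to a nilpotent one. The NP-hardness results also hold for dual complex and dual number matrices. The exact decision problem remains complete for the dual quaternion Laplacians of strongly connected directed graphs used in formation control.
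\end{abstract}

\section{Introduction}

Dual quaternions describe rigid motions, and matrices over them appear in hand-eye calibration \cite{Dan} and multi-agent formation control \cite{QCO,CQCW}. When the agents observe each other along a directed graph, the relevant Laplacian is a non-Hermitian dual quaternion matrix (DQM).

The Hermitian eigenvalue problem is well understood. Qi and Luo \cite{QL} proved that Hermitian DQMs are unitarily diagonalizable, and Cui and Qi \cite{CQ} gave a power method for them. For non-Hermitian dual complex matrices, Qi and Cui \cite{QC} showed that the spectrum may be empty or infinite, and described it by a matrix pencil. They also identified the possible failure of Schur's triangularization theorem as the obstacle to a Jordan theory. Yang, Qi and Cui \cite{YQC} obtained a block diagonal Jordan-like form for DQMs and analyzed the power method under a dominance assumption. They proposed QR-type algorithms, and methods that need weaker assumptions, as the next goals. More recently, Yao, Hou and Feng \cite{YHF} studied unitary similarity of dual matrices, using a reduction that triangularizes the standard part only. Similarity classes over local rings of length two, such as the dual numbers, are studied in \cite{PSS}.

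However, a basic question has remained unanswered: can a Schur decomposition of a DQM be found efficiently whenever it exists? This is the task of a QR-type algorithm, and of the power method combined with orthogonal deflation. Complex and quaternion matrices always have a Schur decomposition. It is computed by the QR algorithm \cite{BBM}, and a backward stable approximation can be found in nearly cubic time in the complex case \cite{Col}. Since the dual part enters the equations linearly, one might expect it to add only some linear algebra.

In this paper, we show that the answer is no unless $\mathrm P=\mathrm{NP}$. Let $\nu(\hat A)$ be the largest number of eigenvalues of an $n\times n$ DQM $\hat A=A_s+A_d\epsilon$ that can be deflated in succession, so that $\nu(\hat A)=n$ means that a Schur decomposition exists. We have $\nu(\hat A)=n$ whenever $A_s$ is diagonalizable, and for fixed $k$ the inequality $\nu(\hat A)\ge k$ is decidable in polynomial time. Our main result, Theorem~\ref{thm:main}, shows that neither fact extends much further. For matrices with entries in $\{0,\pm1\}$ and $A_s^2=0$, and for every fixed $0<\eta<1$, distinguishing $\nu(\hat A)=n$ from $\nu(\hat A)<n^\eta$ is as hard as deciding whether an arbitrary polynomial system has a real solution. The eigenvalues of $A_s$ are all zero in these instances, so root finding plays no part in the difficulty. Theorem~\ref{thm:robust} shows that NP-hardness survives exponentially small residuals, provided that the size of the transformation is controlled. Theorem~\ref{thm:lap} transfers the exact decision result to formation control Laplacians. To our knowledge, no hardness result was known for triangularizing a single dual matrix. The closest result in spirit is that of Gu \cite{Gu}, who proved that finding well-conditioned block diagonalizations of ordinary matrices is NP-hard.

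The proof exploits the fact that $\epsilon^2=0$ leaves the second-order term of $A_s+tA_d+t^2E$ unspecified. After a diagonal scaling of the kind used in Lidskii's perturbation theory \cite{MBO}, one block of $E$ becomes as important as $A_s$ and $A_d$. Triangularizing $\hat A$ then amounts to choosing this block so that a certain matrix is nilpotent, which is a pole placement problem by static output feedback. Fu \cite{Fu} proved that real pole placement is NP-hard. Liu \cite{Liu} recently proved completeness of real output feedback stabilization for the existential theory of the reals, by encoding quadratic equations in a $2\times2$ polynomial determinant with exponents that have distinct pairwise sums. Our encoding has these two features in common with Liu's. It differs in that it works without commutativity and produces the gap between $n$ and $n^\eta$.

The remaining sections are arranged as follows. Section 2 collects the facts that we use. Section 3 treats the tractable cases, establishes the completion criterion, and proves the exact and approximate hardness theorems. Section 4 concerns Laplacian matrices, and Section 5 concludes the paper.

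\section{Preliminaries}

We write $\R$, $\C$ and $\Q$ for the real numbers, complex numbers and quaternions. The letter $\F$ stands for any of them, and $\DF$ for its dual extension. Real and complex matrices are also regarded as quaternion matrices.

\subsection{Quaternions}

The following facts can be found in \cite{Zha}. The complex adjoint of $A=A_1+A_2\jj$, with $A_1,A_2$ complex, is
\[
\mathcal J(A)=\begin{pmatrix}A_1&A_2\\-\overline{A_2}&\overline{A_1}\end{pmatrix},
\]
and the Study determinant is $\Sdet A=\det\mathcal J(A)$. It is multiplicative, and equals $\prod_i|a_{ii}|^2$ for a triangular matrix. It obeys the usual Schur complement formula. In particular,
\begin{equation}\label{eq:2x2}
|c|^2\Sdet\begin{pmatrix}p&a\\ b&c\end{pmatrix}=\big|\,|c|^2p-ac^*b\,\big|^2 .
\end{equation}
Every $A\in\Q^{n\times n}$ is unitarily similar to a triangular matrix with its standard eigenvalues $\lambda_1,\dots,\lambda_n\in\C$ on the diagonal. For real $s$, we put
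\[
\chi_A(s)=\Sdet(I-sA)=\prod_{i=1}^n(1-s\lambda_i)(1-s\lambda_i^*).
\]
If $\ma(0,A)$ denotes the algebraic multiplicity of the eigenvalue zero, then
\begin{equation}\label{eq:deg}
\deg\chi_A=2\big(n-\ma(0,A)\big).
\end{equation}
Thus $A$ is nilpotent if and only if $\chi_A=1$.

The variable of a polynomial or Laurent polynomial $f$ over $\Q$ is always real. We obtain $f^*$ by conjugating the coefficients, and write $|f|^2=ff^*$. The sum of the magnitudes of the coefficients is denoted by $\|f\|$, so that $\|fg\|\le\|f\|\|g\|$. For a matrix, $\|\cdot\|$ is the Frobenius norm.

\subsection{Dual quaternions}

A matrix over $\DF$ has the form $\hat A=A_s+A_d\epsilon$, where $A_s,A_d$ are matrices over $\F$, and $\epsilon$ is central with $\epsilon^2=0$. We put $\|\hat A\|=(\|A_s\|^2+\|A_d\|^2)^{1/2}$. A square matrix $\hat P$ is invertible if and only if $P_s$ is, and $\hat U$ is unitary if $\hat U^*\hat U=I$. If $\hat A\hat\vx=\hat\vx\hat\lambda$ and $\vx_s\neq0$, then $\hat\lambda$ is an eigenvalue of $\hat A$.

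\begin{theorem}[Jordan-like form, \cite{YQC}]\label{thm:jordan}
Every square DQM $\hat A$ is similar to $\diag(J_1+M_1\epsilon,\dots,J_m+M_m\epsilon)$, where the $M_i$ are quaternion matrices and $J_i$ collects the Jordan blocks of $A_s$ for its $i$th distinct standard eigenvalue.
\end{theorem}

\begin{definition}
A square matrix is $k$-triangular if its first $k$ columns vanish below the diagonal. For $\hat A\in\DF^{n\times n}$, the deflation number $\nu(\hat A)$ is the largest $k\le n$ such that $\hat U^*\hat A\hat U$ is $k$-triangular for some unitary $\hat U\in\DF^{n\times n}$. If $\hat U^*\hat A\hat U=\hat T$ is upper triangular, then $\hat A=\hat U\hat T\hat U^*$ is a Schur decomposition.
\end{definition}

A deflation step completes a unit eigenvector to a unitary matrix, applies the similarity, and passes to the trailing block. Hence $\nu(\hat A)$ is the largest possible number of successive deflation steps. The next lemma, a dual QR factorization, shows that unitarity is no restriction.

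\begin{lemma}\label{lem:qr}
If $\hat P^{-1}\hat A\hat P$ is $k$-triangular, then so is $\hat U^*\hat A\hat U$ for a unitary $\hat U$ with $\|U_d\|\le\sqrt2\,\|P_dP_s^{-1}\|$.
\end{lemma}
\begin{proof}
Let $P_s=U_sR$ be a QR factorization and $Y=U_s^*P_dP_s^{-1}U_s$. Put $X=Y_0-Y_0^*$, where $Y_0$ is the strictly lower triangular part of $Y$. Then $\hat U=U_s(I+X\epsilon)$ is unitary, $\|X\|\le\sqrt2\|Y\|$, and $\hat P=\hat U\,(I+(Y-X)\epsilon)R$. The factor following $\hat U$ is upper triangular, and conjugation by it preserves $k$-triangularity.
\end{proof}

\subsection{Polynomial systems}

We work in the bit model, and input matrices have rational coordinates. The class $\ER$ consists of the problems reducible in polynomial time to real solvability of a system of polynomial equations with integer coefficients. It contains NP \cite{SS}. An existential sentence over $\R$ with a fixed number of variables can be decided in time polynomial in its length and its degrees \cite{Ren}.

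For unknowns $x_1,\dots,x_r\in\F$, put $x_{ii}=x_i^2$ and $x_{ij}=x_ix_j+x_jx_i$ for $i<j$. Let $\mathcal M$ be the set of all single indices $i$ and all pairs $ij$ with $i\le j$. A \emph{symmetric system} has the form
\begin{equation}\label{eq:sys}
f_l(x):=\gamma_l+\sum_{\alpha\in\mathcal M}\gamma_{l\alpha}x_\alpha=0,\qquad l=1,\dots,m,\qquad \gamma_l,\gamma_{l\alpha}\in\{0,\pm1\}.
\end{equation}

\begin{lemma}\label{lem:sys}
Solvability of symmetric systems is $\ER$-hard over $\Q$ and over $\R$. Over $\C$, it is at least as hard as complex solvability of arbitrary polynomial systems with integer coefficients.
\end{lemma}
\begin{proof}
By naming intermediate results and copying variables, we may rewrite any polynomial system as a list of equations
\[
\xi_i=1,\qquad \xi_i=\xi_j,\qquad \xi_i+\xi_j=\xi_l,\qquad \xi_i\xi_j=\xi_l,
\]
with distinct indices in each equation. Introduce a further unknown $x_0$, and replace these equations by
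\[
x_i=x_0,\qquad x_i=x_j,\qquad x_i+x_j=x_l,\qquad x_ix_j+x_jx_i=x_0x_l+x_lx_0,
\]
respectively. For $\F=\R$ or $\C$, it suffices to add $x_0=1$. For $\F=\Q$, add unknowns $u,v$ and the equations
\[
u^2=v^2=x_0^2=-1,\qquad uv+vu=0,\qquad x_iu+ux_i=x_iv+vx_i=0\quad(i\ge0).
\]
They say that $u,v$ are orthonormal imaginary quaternions, that $x_0=\pm uv$, and that $x_i=\xi_ix_0$ with $\xi_i$ real. The earlier equations then become the original ones in $\xi$.
\end{proof}

We also need a version that tolerates errors. Given a family of three-element subsets of $\{1,\dots,r\}$, it is NP-complete to decide whether some $x\in\{0,1\}^r$ has exactly one $1$ in each subset \cite{Sch}. This is the symmetric system
\begin{equation}\label{eq:sat}
x_i^2-x_i=0\quad\text{for all }i,\qquad x_i+x_j+x_l-1=0\quad\text{for each subset }\{i,j,l\}.
\end{equation}
If it has no solution in $\{0,1\}^r$, then
\begin{equation}\label{eq:gap}
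\max_l|f_l(x)|\ge1/7\qquad\text{for every }x\in\Q^r.
\end{equation}
Indeed, $|x_i||x_i-1|<1/7$ places $x_i$ within $2/7$ of $0$ or $1$. If all residuals were below $1/7$, rounding would leave integer residuals of magnitude less than $1$.

\section{The Schur decomposition of non-Hermitian dual quaternion matrices}

Over a field or over $\Q$, deflating any eigenvector of a triangularizable matrix leaves a triangularizable matrix. This fails for dual matrices.

\begin{example}\label{ex:greedy}
Let
\[
\hat A=\begin{pmatrix}0&1&0&0\\0&0&1&0\\0&0&0&\epsilon\\0&0&0&0\end{pmatrix},\qquad
\hat B=\begin{pmatrix}0&1&0\\0&0&\epsilon\\ \epsilon&0&0\end{pmatrix}.
\]
The matrix $\hat A$ is already triangular, and $\ve_1-\ve_4\epsilon$ is an eigenvector for the eigenvalue $0$. In the basis $\ve_1-\ve_4\epsilon,\ve_2,\ve_3,\ve_4$, the trailing block is $\hat B$. An eigenpair of $\hat B$ would have $\lambda_s=0$ and $\vx_s=(a,0,c)^\top$. The last two rows of $B_s\vx_d+B_d\vx_s=\vx_s\lambda_d$ give $c=0$ and $a=c\lambda_d=0$. Thus $\hat B$ has no eigenvalue, and the deflation stops after one step.
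\end{example}

Here the two eigenvectors $\ve_1$ and $\ve_1-\ve_4\epsilon$ differ only in their dual parts. We will show that making the right sequence of such choices is intractable.

\subsection{Existence of Schur decompositions}

We begin with two positive results. The first is elementary, and for $\F=\C$ its sufficiency part is contained in \cite[Theorem 5.2]{QC}.

\begin{theorem}\label{thm:diag}
Let $\F=\C$ or $\Q$, and $A_s\in\F^{n\times n}$. Then $A_s+A_d\epsilon$ has a Schur decomposition for every $A_d\in\F^{n\times n}$ if and only if $A_s$ is diagonalizable.
\end{theorem}
\begin{proof}
Suppose that $A_s$ is diagonalizable and $\F=\Q$. By Theorem~\ref{thm:jordan} and Lemma~\ref{lem:qr}, it suffices to triangularize $\lambda I+M\epsilon$ with $\lambda\in\C$. If $\lambda$ is real, we triangularize $M$. Otherwise, conjugation by $I+X\jj\epsilon$, with $X$ complex, adds $(\lambda-\lambda^*)X\jj$ to $M$. Hence we may make $M$ complex and then triangularize it by a complex similarity.

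Conversely, let $N$ be the nilpotent part in the Jordan--Chevalley decomposition of $A_s$, which is a real polynomial in $A_s$. Suppose that $\hat T=\hat P^{-1}\hat A\hat P$ is upper triangular, and write $\hat P=P_s(I+Y\epsilon)$. Then
\[
T_s=P_s^{-1}A_sP_s,\qquad T_d=P_s^{-1}A_dP_s+T_sY-YT_s.
\]
The matrix $N'=P_s^{-1}NP_s$ is nilpotent and is a real polynomial in $T_s$. It is therefore strictly upper triangular and commutes with $T_s$. Since the real part of the trace is cyclic, $\Retr(NA_d)=\Retr(N'T_d)=0$. The choice $A_d=N^*$ forces $N=0$.
\end{proof}

\begin{theorem}\label{thm:fixed}
For every fixed $k$ and each $\F$, the inequality $\nu(\hat A)\ge k$ can be decided in polynomial time. In particular, so can the existence of an eigenvalue.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:qr}, $\nu(\hat A)\ge k$ if and only if $\hat A\hat X=\hat X\hat T$ for an upper triangular $\hat T\in\DF^{k\times k}$ and some $\hat X\in\DF^{n\times k}$ such that $k$ rows of $X_s$ form an invertible matrix $Y$. Enumerate the choices of these rows. Let $\theta$ consist of the $O(k^2)$ real coordinates of $\hat T$, $Y$ and a matrix $Y'$, subject to $YY'=I$. The conditions on $\hat X$ form a real linear system whose coefficients are affine in $\theta$. It is solvable if and only if its coefficient matrix and its augmented matrix have equal rank.

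The rank of a real matrix $M$ is determined by which coefficients of the characteristic polynomial of $MM^\top$ vanish. Here these coefficients are polynomials of degree $O(n)$ in a fixed number of variables, and can be computed in polynomial time by interpolation. We obtain an existential sentence of polynomial length in $\theta$, to which \cite{Ren} applies.
\end{proof}

\subsection{The completion criterion}

Assign to each index $u\in\{1,\dots,n\}$ a \emph{level} $h(u)\in\{0,1,2,3,4\}$. A matrix $X$ has \emph{degree} $d$ if $X_{uv}\ne0$ only when $h(u)-h(v)=d$. Every matrix is a unique sum of components of degrees $-4,\dots,4$. With $\Gamma_\tau=\diag(\tau^{h(u)})$, a matrix of degree $d$ satisfies
\begin{equation}\label{eq:scale}
\Gamma_\tau X\Gamma_\tau^{-1}=\tau^dX\qquad(\tau>0).
\end{equation}

\begin{definition}
A matrix $\hat A\in\DF^{n\times n}$ is graded if $A_s$ has degree $2$ and $A_d$ has degree $-1$. A completion of $\hat A$ is a matrix $G=A_s+A_d+K$, where $K\in\F^{n\times n}$ has degree $-4$.
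\end{definition}

Thus $K$ is an arbitrary block mapping level $4$ to level $0$.

\begin{theorem}[Completion criterion]\label{thm:completion}
Let $\hat A$ be graded.
\begin{enumerate}
\item[(i)] Some completion $G$ satisfies $\ma(0,G)\ge\nu(\hat A)$.
\item[(ii)] If some completion is nilpotent, then $\hat P^{-1}\hat A\hat P$ is upper triangular for some invertible $\hat P$. If this completion is rational, then $\hat P$ can be chosen rational, with bit length polynomial in that of the completion.
\end{enumerate}
In particular, $\hat A$ has a Schur decomposition if and only if it has a nilpotent completion.
\end{theorem}
\begin{proof}
(i) Let $\hat T=\hat P^{-1}\hat A\hat P$ be $k$-triangular with $k=\nu(\hat A)$. Since $A_s$ is nilpotent, the first $k$ diagonal entries of $T_s$ are zero. For small real $t$, define
\begin{equation}\label{eq:lift}
A(t)=(P_s+tP_d)(T_s+tT_d)(P_s+tP_d)^{-1}.
\end{equation}
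The terms of order $0$ and $1$ in $t$ are computed exactly as in dual arithmetic. Hence $A(t)=A_s+tA_d+t^2E+O(t^3)$ for some $E$. Let $K$ be the component of $E$ of degree $-4$. By \eqref{eq:scale},
\begin{equation}\label{eq:B}
B_\tau:=\tau^{-2}\Gamma_\tau A(\tau^3)\Gamma_\tau^{-1}=A_s+A_d+K+O(\tau).
\end{equation}
Indeed, the three terms shown acquire the factors $\tau^{-2+2}$, $\tau^{-2+3-1}$ and $\tau^{-2+6-4}$, and all others acquire a positive power of $\tau$. On the other hand, $B_\tau$ is similar to $\tau^{-2}T_s+\tau T_d$, so it has $k$ standard eigenvalues of magnitude $O(\tau)$. Letting $\tau\to0$ proves (i).

(ii) Let $G=A_s+A_d+K$ be nilpotent. For $c=0,1,2$, let $W_c$ be spanned by the unit vectors whose level is congruent to $c$ modulo $3$. The degrees $2,-1,-4$ are congruent modulo $3$, so $G$ permutes these three classes cyclically. Therefore each $\ker G^j$ is the direct sum of its intersections with the $W_c$. Choose a basis $\vx_1,\dots,\vx_n$ adapted to the chain $\ker G\subset\ker G^2\subset\cdots$, with each vector in a single $W_c$. If $X$ has these columns, then $X^{-1}GX$ is strictly upper triangular.

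Order the coordinates by increasing level, and perform Gaussian elimination as follows. For $i=1,\dots,n$, subtract from $\vx_i$ a right linear combination of the earlier columns so that it vanishes at their pivots, and take its last nonzero position as its pivot. Only columns in the same $W_c$ are needed. Hence both properties of the basis are preserved, and the pivots are distinct.

Let $h_i$ be the level of the pivot of $\vx_i$. Then $\vx_i=\vp_i+\vp_i'$, where $\vp_i$ is supported on level $h_i$ and $\vp_i'$ on level $h_i-3$. Let $P_s$ and $P_d$ have columns $\vp_i$ and $\vp_i'$. The matrix $P_s$ is invertible because the pivots are distinct. With $t=\tau^3$, we have
\[
P_s+tP_d=\Gamma_\tau^{-1}X\diag(\tau^{h_i}),\qquad A_s+tA_d+t^2K=\tau^2\Gamma_\tau^{-1}G\Gamma_\tau .
\]
It follows that $(P_s+tP_d)^{-1}(A_s+tA_d+t^2K)(P_s+tP_d)$ is strictly upper triangular for every $t>0$. Its Taylor terms of order $0$ and $1$ at $t=0$ are the two parts of $\hat P^{-1}\hat A\hat P$, which is therefore triangular. For rational $G$, the construction uses only matrix powers, kernels and Gaussian elimination, all of which have polynomial bit length.
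\end{proof}

\subsection{Encoding a polynomial system}

Fix a symmetric system \eqref{eq:sys}. We first encode it in a $2\times2$ polynomial matrix, and then realize that matrix by a graded dual matrix.

Put $\sigma_i=i+(2r+1)i^2$. The sum $\sigma_i+\sigma_j$ determines $i+j$ and $i^2+j^2$, and hence the pair $\{i,j\}$. Define
\[
L=3\max\{m,2\sigma_r\},\qquad e_i=L/3+\sigma_i,\qquad e_{ij}=e_i+e_j .
\]
The exponents $e_\alpha$, $\alpha\in\mathcal M$, are distinct, and $m\le L/3<e_i\le L/2$ and $2L/3<e_{ij}\le L$. Consequently, for $\beta=\sum_ix_iz^{e_i}$,
\begin{equation}\label{eq:inverse}
(1-\beta)^{-1}\equiv1+\beta+\beta^2=1+\sum_{\alpha\in\mathcal M}x_\alpha z^{e_\alpha}\pmod{z^{L+1}} .
\end{equation}
The equations are stored in the polynomials
\[
\theta_0=1+\sum_{l=1}^m\gamma_lz^l,\qquad \theta_\alpha=z^{e_\alpha}+\sum_{l=1}^m\gamma_{l\alpha}z^l\quad(\alpha\in\mathcal M).
\]
Let $\mathcal U$ be the $\F$-span of $z^{e_1},\dots,z^{e_r}$. Let $\mathcal W$ be the $\F$-span of the $\theta_\alpha$ and the monomials $z^j$ with $L<j\le2L$. For $u_1,u_2\in\mathcal U$ and $v_1,v_2\in\mathcal W$, put
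\[
p=1+z^{-L}u_1,\qquad a=\theta_0+v_1,\qquad b=1+u_2,\qquad c=1+z^Lv_2 .
\]
Fix an integer $H>5L$. With $w=1/z$, define the polynomial matrix
\begin{equation}\label{eq:F}
F_K(w)=\begin{pmatrix}p&w^{H+2L}a\\ w^Lb&1+w^{H+3L}c\end{pmatrix}
=F_0(w)+KV(w).
\end{equation}
Here $F_0$ corresponds to $u_i=v_i=0$. The matrix $V$ has $q=r+|\mathcal M|+L$ rows, namely the rows $(w^{L-e_i},0)$ and the rows $(0,w^{H+2L}\theta)$, where $\theta$ runs through the listed basis of $\mathcal W$. The $i$th row of $K\in\F^{2\times q}$ lists the coordinates of $u_i$ and $v_i$.

Note that $F_0(0)=I$ and that $w^2$ divides $V$. All coefficients of $F_0$ and $V$ lie in $\{0,\pm1\}$. Their first columns have degree at most $d_1=L$, and their second columns at most $d_2=H+3L$.

\begin{lemma}\label{lem:code}
The following statements hold.
\begin{enumerate}
\item[(i)] If \eqref{eq:sys} has a solution in $\F^r$, then $\Sdet F_K=1$ for some $K$. For a solution in $\{0,1\}^r$, the entries of $K$ can be taken to be integers of magnitude $O(r^6)$.
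\item[(ii)] For every $K$, the terms of degree at least $2H$ in $\Sdet F_K$ have the sum $w^{2H}S$, where the polynomial $S$ satisfies
\begin{equation}\label{eq:S}
|c|^2S=w^{6L}|R|^2,\qquad R:=|c|^2p-ac^*b .
\end{equation}
\item[(iii)] For every $K$, the vector $x$ defined by $b=1-\sum_ix_iz^{e_i}$ satisfies
\[
\max_l|f_l(x)|\le\|b\|^2\|c\|^2\|R\| .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $x$ be a solution, $p=1$ and $b=1-\beta$. Let $a$ be the power series $b^{-1}$ truncated after degree $2L$. Since every $f_l(x)$ vanishes, \eqref{eq:inverse} gives $a\equiv\theta_0+\sum_\alpha x_\alpha\theta_\alpha\pmod{z^{L+1}}$. Thus $a\in\theta_0+\mathcal W$. Put $c=ba$. All exponents of $c-1$ lie in $(2L,5L/2]$, so $c\in1+z^L\mathcal W$. For the resulting $K$,
\[
F_K=\begin{pmatrix}1&0\\ w^Lb&1\end{pmatrix}\begin{pmatrix}1&w^{H+2L}a\\0&1\end{pmatrix},
\]
and hence $\Sdet F_K=1$. The bound on $K$ follows because $a$ is a truncation of $1+\beta+\dots+\beta^5$.

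(ii) The second column of $F_K$ is $(0,1)^\top+w^H(w^{2L}a,w^{3L}c)^\top$. It gives rise to two columns of $\mathcal J(F_K)$. Expanding the determinant in these columns yields
\[
\Sdet F_K=S_0+w^HS_1+w^{2H}S,\qquad \deg S_0\le2L,\quad\deg S_1\le5L,
\]
where
\[
S=\Sdet\begin{pmatrix}p&w^{2L}a\\ w^Lb&w^{3L}c\end{pmatrix}=w^{6L}\Sdet\begin{pmatrix}p&a\\ b&c\end{pmatrix}.
\]
Now use $H>5L$ and \eqref{eq:2x2}.

(iii) We work with powers of $z$, and denote by $[f]$ the part of $f$ with exponents $0,\dots,L$. All exponents of $p-1$ lie strictly between $-L$ and $0$. Both $c^*-1$ and $|c|^2-1$ are divisible by $z^{L+1}$. In the identity
\[
R=(p-1)+(p-1)(|c|^2-1)+(|c|^2-ac^*b),
\]
only the first term has negative exponents. Hence $\|p-1\|\le\|R\|$ and
\[
[R]=\big[(p-1)(|c|^2-1)\big]+[1-ab].
\]
Since $\big\||c|^2-1\big\|\le\|c\|^2-1$, we obtain $\|[1-ab]\|\le\|c\|^2\|R\|$. Multiply $1-ab$ on the right by $g=1+\beta+\beta^2$. As $[bg]=1$ and $\|g\|\le\|b\|^2$, this gives
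\[
\|[a-g]\|\le\|b\|^2\|c\|^2\|R\| .
\]
Write $[a]=\theta_0+\sum_\alpha y_\alpha\theta_\alpha$. By \eqref{eq:inverse},
\[
[a-g]=\sum_{l=1}^m\Big(\gamma_l+\sum_\alpha\gamma_{l\alpha}y_\alpha\Big)z^l+\sum_\alpha(y_\alpha-x_\alpha)z^{e_\alpha}.
\]
All exponents in this expression are distinct, and $|\gamma_{l\alpha}|\le1$. Therefore $|f_l(x)|\le\|[a-g]\|$ for every $l$.
\end{proof}

Next we realize $F_K$ by a variant of the block companion matrix.

\begin{lemma}\label{lem:realize}
Put $n_0=12L+2q+4$ and $n=3H+n_0$. In time polynomial in $n$, one can construct a graded $n\times n$ matrix $\hat A$ with the following properties.
\begin{enumerate}
\item[(i)] $A_s$ is a nonzero $0$--$1$ matrix with at most one $1$ in each row and column, $A_s^2=0$, and $A_d$ has entries in $\{0,\pm1\}$.
\item[(ii)] There are two indices of level $0$ and $q$ indices of level $4$. The completion $G$ with free block $K\in\F^{2\times q}$ satisfies $\chi_G(s)=\Sdet F_K(s^3)$.
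\end{enumerate}
\end{lemma}
\begin{proof}
We use the following indices:
\begin{itemize}
\item $(j,\ell)$ for $j=1,2$ and $0\le\ell<3d_j$, of level $1$, $3$ or $2$ according as $\ell\equiv0$, $1$ or $2\pmod3$;
\item $\mathsf g_\iota$ and $\mathsf g_\iota'$ for $\iota=1,\dots,q$, of levels $2$ and $4$;
\item $\mathsf o_i$ and $\mathsf o_i'$ for $i=1,2$, of levels $0$ and $2$.
\end{itemize}
Their number is $3(d_1+d_2)+2q+4=n$. The entries are listed in Table~\ref{tab:arcs}, where an arc $v\to u$ stands for the entry in position $(u,v)$. All other entries are zero. The degrees and property (i) can be read from the table.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Matrix&Arc&Range&Entry\\
\midrule
$A_s$&$(j,\ell)\to(j,\ell+1)$&$\ell\equiv0\pmod3$&$1$\\
&$\mathsf g_\iota\to\mathsf g'_\iota$, \ $\mathsf o_i\to\mathsf o'_i$&&$1$\\
\midrule
$A_d$&$(j,\ell)\to(j,\ell+1)$&$\ell\not\equiv0\pmod3$, $\ell+1<3d_j$&$1$\\
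&$\mathsf o'_i\to(i,0)$&&$1$\\
&$(j,3\mu-1)\to(i,0)$&$1\le\mu\le d_j$&$-(F_0)_{ij,\mu}$\\
&$(j,3\mu-5)\to\mathsf g_\iota$&$2\le\mu\le d_j$&$-V_{\iota j,\mu}$\\
\midrule
Free block&$\mathsf g'_\iota\to\mathsf o_i$&&$K_{i\iota}$\\
\bottomrule
\end{tabular}
\caption{The graded matrix and its completions. The subscript $\mu$ selects the coefficient of $w^\mu$.}
\label{tab:arcs}
\end{table}

After deleting $(1,0)$ and $(2,0)$, the directed graph of $G$ has no cycles. The corresponding principal submatrix of $I-sG$ thus has Study determinant $1$, and its inverse is a finite Neumann series. The Schur complement is $I_2$ minus a sum over the paths from $(j,0)$ to $(i,0)$ that avoid these two indices in between. Each path contributes the product of its entries times $s$ to the power of its length.

There are two kinds of paths. A path leaving the chain at $(j,3\mu-1)$ has length $3\mu$ and product $-(F_0)_{ij,\mu}$. A path leaving it at $(j,3\mu-5)$ continues through $\mathsf g_\iota,\mathsf g'_\iota,\mathsf o_i,\mathsf o'_i$. It also has length $3\mu$, and its product is $-K_{i\iota}V_{\iota j,\mu}$. The Schur complement is therefore $F_0(s^3)+KV(s^3)$, which proves (ii).
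\end{proof}

\subsection{Complexity analysis}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix $0<\eta<1$. Consider $n\times n$ DQMs $\hat A$ such that $A_s$ and $A_d$ have entries in $\{0,\pm1\}$ and $A_s^2=0$. It is $\ER$-hard to distinguish between
\[
\nu(\hat A)=n\qquad\text{and}\qquad\nu(\hat A)<n^\eta .
\]
In particular, deciding whether a DQM has a Schur decomposition is $\ER$-complete, and approximating $\nu(\hat A)$ within a factor $n^{1-\eta}$ is NP-hard.

The same statements hold for triangularization over the dual numbers. Over the dual complex numbers, they hold with $\ER$ replaced by the class of problems reducible to complex solvability of polynomial systems, which also contains NP.
\end{theorem}
\begin{proof}
Given a symmetric system over $\F$, note that $n_0$ does not depend on $H$. Take $H=n_0^{\lceil1/\eta\rceil}$, and construct $\hat A$ by Lemma~\ref{lem:realize}. Then $H>5L$ and $n_0<n^\eta$, and the construction takes polynomial time.

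If the system is solvable, Lemmas~\ref{lem:code}(i) and \ref{lem:realize}(ii) give a completion with $\chi_G=1$. It is nilpotent, so $\nu(\hat A)=n$ by Theorem~\ref{thm:completion}(ii).

Conversely, suppose that $\nu(\hat A)>n_0$. By Theorem~\ref{thm:completion}(i) and \eqref{eq:deg}, some completion satisfies
\[
\deg\chi_G<2(n-n_0)=6H .
\]
For its free block $K$, we have $\deg\Sdet F_K<2H$. Thus $S=0$, and $R=0$ by \eqref{eq:S}. Lemma~\ref{lem:code}(iii) now provides a solution in $\F^r$. Hence an unsolvable system gives $\nu(\hat A)\le n_0<n^\eta$, and hardness follows from Lemma~\ref{lem:sys}.

For membership, Lemma~\ref{lem:qr} shows that a Schur decomposition exists if and only if $\hat A\hat P=\hat P\hat T$ and $\hat P\hat P'=I$ have a solution with $\hat T$ upper triangular. These are polynomial equations in the real coordinates of the unknowns, or in their complex coordinates when $\F=\C$.
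\end{proof}

The Jordan blocks of $A_s$ in Theorem~\ref{thm:main} have order at most two. By Theorem~\ref{thm:diag}, this bound cannot be lowered over $\DQ$. By Theorem~\ref{thm:fixed}, the threshold $n^\eta$ cannot be replaced by a constant unless $\mathrm P=\mathrm{NP}$.

\begin{remark}
For $\F=\C$, the result can be stated without dual numbers. Given integer matrices $A_0,A_1$, it is NP-hard to decide whether some smooth family of unitary matrices $U(t)$ makes $U(t)^*(A_0+tA_1)U(t)$ upper triangular up to $O(t^2)$. Indeed, $U_s(I+X\epsilon)$ corresponds to $U(t)=U_s\exp(tX)$.
\end{remark}

\subsection{Approximate decompositions are also hard}

An arbitrarily small perturbation makes $A_s$ diagonalizable. By Theorem~\ref{thm:diag}, every DQM is therefore arbitrarily close to one that has a Schur decomposition. The dual part of the transformation may, however, grow without bound, so we must measure its size along with the residual.

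For invertible $\hat P$, put $\kappa(\hat P)=\max\{\|\hat P\|,\|\hat P^{-1}\|\}\ge1$. Let $\Res_k(\hat P)$ be the norm of the part of $\hat P^{-1}\hat A\hat P$ that lies below the diagonal in the first $k$ columns.

\begin{theorem}\label{thm:robust}
There is an absolute integer constant $C\ge1$ with the following property. For each $\F$ and each fixed $0<\eta<1$, it is NP-hard to distinguish the following cases, for $n\times n$ matrices with $A_s^2=0$ and with entries of $A_s,A_d$ in $\{0,\pm1\}$.
\begin{enumerate}
\item[(a)] $\hat A$ has a Schur decomposition with $\kappa(\hat U)\le2^{n^C}$.
\item[(b)] Every invertible $\hat P\in\DF^{n\times n}$ and every integer $k$ with $n^\eta\le k\le n$ satisfy
\[
\Res_k(\hat P)\ge2^{-n^C}\kappa(\hat P)^{-C}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Apply the construction of Theorem~\ref{thm:main} to the system \eqref{eq:sat}. If it has a solution in $\{0,1\}^r$, then Lemma~\ref{lem:code}(i) gives a nilpotent integer completion with entries bounded by $n^{O(1)}$. By Theorem~\ref{thm:completion}(ii), a rational triangularizing matrix of bit length $n^{O(1)}$ exists. Lemma~\ref{lem:qr} then gives (a).

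Suppose that there is no solution. Fix $\hat P$ and $k\ge n^\eta>n_0$, and put $\delta=\Res_k(\hat P)$. By the proof of Theorem~\ref{thm:main}, $\delta>0$. Write $x\preceq y$ if $x\le2^{n^{C'}}\kappa(\hat P)^{C'}y$ for an absolute constant $C'$. We must prove $1\preceq\delta$. Put $\tau=\delta^{1/9}$ and $t=\tau^3$. We may assume that $\tau\le1$, and that each quantity shown below to be $\preceq\tau$ is at most $1/2$, since otherwise the claim already holds.

\emph{Step 1: an approximate completion.} Write $\hat P^{-1}\hat A\hat P=\hat T+\hat Z$, where $\hat T$ is $k$-triangular and $\|\hat Z\|=\delta$. From $(T_s+Z_s)^2=0$ we obtain $\|T_s^2\|\preceq\delta$. The first $k$ diagonal entries of $T_s^2$ are the squares of those of $T_s$. Hence the first $k$ diagonal entries of $T_s+tT_d$ have magnitude $\preceq\delta^{1/2}+t\preceq\tau^3$.

Define $A(t)$ by \eqref{eq:lift}. We have $\hat P\hat T\hat P^{-1}=\hat A-\hat P\hat Z\hat P^{-1}$ and $\|tP_s^{-1}P_d\|\preceq\tau$. A Neumann expansion gives
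\[
A(t)=A_s+tA_d+t^2E+E',\qquad\|E\|\preceq1,\qquad\|E'\|\preceq\delta+t^3\preceq\tau^9 .
\]
The scaling in \eqref{eq:B} multiplies each entry by at most $\tau^{-6}$. Let $K$ be the component of $E$ of degree $-4$, and let $G=A_s+A_d+K$. Then $B=\tau^{-2}\Gamma_\tau A(t)\Gamma_\tau^{-1}$ satisfies
\[
\|K\|\preceq1,\qquad\|B-G\|\preceq\tau ,
\]
and $B$ has $k$ standard eigenvalues of magnitude $\preceq\tau$.

\emph{Step 2: the high coefficients are small.} Outside the two rows of level $0$, the entries of $G$ and $B$ have magnitude at most $2$. Each term in a principal minor of $\mathcal J(G)$ or $\mathcal J(B)$ therefore contains at most four larger factors. Expanding these minors yields
\[
\|\chi_B\|\preceq1,\qquad\|\chi_B-\chi_G\|\preceq\tau .
\]
Let $\zeta_1,\dots,\zeta_{2n}$ be the eigenvalues of $\mathcal J(B)$. Landau's inequality for the Mahler measure gives $\prod_i\max\{1,|\zeta_i|\}\le\|\chi_B\|\preceq1$. At least $2k$ of the $\zeta_i$ have magnitude $\preceq\tau$, so the same bound holds for every product of more than $2n-2k$ of them. Consequently, all coefficients of degree greater than $2n-2k$ in $\chi_B$, and hence in $\chi_G$, have magnitude $\preceq\tau$. Since $2n-2k<6H$, Lemmas~\ref{lem:realize}(ii) and \ref{lem:code}(ii) give $\|S\|\preceq\tau$.

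\emph{Step 3: an approximate solution.} We have $\|b\|,\|c\|\preceq1$ because $\|K\|\preceq1$. By \eqref{eq:S}, $|R(z)|\preceq\tau^{1/2}$ for $1/2\le z\le1$. The polynomial $z^LR(z)$ has degree at most $7L\le n$. Lagrange interpolation at equally spaced points of $[1/2,1]$ gives $\|R\|\preceq\tau^{1/2}$. Combining \eqref{eq:gap} with Lemma~\ref{lem:code}(iii), we conclude that
\[
1/7\le\max_l|f_l(x)|\preceq\tau^{1/2}=\delta^{1/18}.
\]
Thus $1\preceq\delta$. This completes the proof.
\end{proof}

\begin{corollary}\label{cor:alg}
Fix $0<\eta<1$ and a polynomial $\pi$ with nonnegative integer coefficients. Unless $\mathrm P=\mathrm{NP}$, no algorithm running in time polynomial in $n$ and $\log(1/\delta)$ does the following: given a matrix in case \textup{(a)} of Theorem~\ref{thm:robust} and $\delta=2^{-j}$, it returns a matrix $\hat P$ with rational coordinates such that
\[
\Res_{\lceil n^\eta\rceil}(\hat P)\le\delta\qquad\text{and}\qquad\kappa(\hat P)\le2^{\pi(n)}\delta^{-1/(2C)} .
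\]
\end{corollary}
\begin{proof}
Choose $j=2n^C+2C\pi(n)+2$. In case (b), the two inequalities would imply $\delta^{1/2}\ge2^{-n^C-C\pi(n)}$, which is false. We could therefore distinguish (a) from (b) by running the algorithm for its polynomial time bound and checking the output in exact arithmetic.
\end{proof}

The corollary concerns residuals specified by polynomially many bits. It makes no assertion about computations at a fixed working precision.

\section{Laplacian matrices for formation control}

A unit dual quaternion directed graph assigns a unit dual quaternion to each arc of a directed graph \cite{QCO}. Its Laplacian is $\hat{\mathcal L}=D-\hat W$, where $D$ is the diagonal matrix of out-degrees and $\hat W_{uv}$ is the weight of the arc from $u$ to $v$, or zero if there is no such arc. If the weights are the relative configurations of an actual formation, then $\hat{\mathcal L}$ is similar to the real Laplacian of the underlying directed graph \cite{QCO}, and so has a Schur decomposition. Without this consistency, the problem is as hard as the general one. This is true even when all weights are translations along one axis.

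\begin{theorem}\label{thm:lap}
Deciding whether the Laplacian of a unit dual quaternion directed graph has a Schur decomposition over $\DQ$ is $\ER$-complete. This remains true for strongly connected graphs without loops whose weights lie in $\{1,\ 1\pm\frac12\ii\epsilon\}$.
\end{theorem}
\begin{proof}
Membership follows from Theorem~\ref{thm:main}. For hardness, let $\hat A$ be a matrix from Lemma~\ref{lem:realize}. By the grading, $A_s$ and $A_d$ have zero diagonals and disjoint supports. Take a vertex $0$ and vertices $(u,\omega)$, where $1\le u\le n$ and $\omega=\pm1$. Add the following arcs.
\begin{itemize}
\item If $(A_s)_{uv}=1$, add $(u,\omega)\to(v,\omega)$ for both signs, with weight $1$.
\item If $u\ne v$ and $(A_s)_{uv}=0$, add all four arcs $(u,\omega)\to(v,\omega')$, with weights $1-\frac12\omega\omega'(A_d)_{uv}\ii\epsilon$.
\item Add $0\to(u,\omega)$ for all $u,\omega$, and add $(u,\omega)\to0$ whenever row $u$ of $A_s$ is nonzero. These arcs have weight $1$.
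\end{itemize}
The graph is strongly connected. Every vertex $(u,\omega)$ has out-degree $d=2n-2$, and vertex $0$ has out-degree $2n$.

Changing the sign of $\omega$ preserves the weighted graph. Hence $\hat{\mathcal L}-dI$ splits into its restrictions to odd and even vectors. With $\one$ denoting the all-ones vector, these restrictions are
\[
-A_s+\ii A_d\epsilon\qquad\text{and}\qquad
M=\begin{pmatrix}2I+A_s-2\one\one^\top&-A_s\one\\-2\one^\top&2\end{pmatrix}.
\]
Conjugation by $\diag(\ii^{h(u)})$ multiplies a complex matrix of degree $j$ by $\ii^j$, so it turns the first restriction into $\hat A$. The real matrix $M$ is invertible, because the Schur complement of its last entry is $(2I+A_s)(I-\one\one^\top)$ and $n>1$. Thus $\hat{\mathcal L}-dI$ is similar to $\diag(\hat A,M)$. If $\hat A$ is triangularizable, then so is $\hat{\mathcal L}$, since $M$ is triangularizable over $\C$.

Conversely, suppose that $\diag(\hat A,M)$ is similar to an upper triangular $\hat T$. Since $\hat A^4=0$ and $M$ is invertible, some real polynomial $\phi$ satisfies $\phi(\hat A)=I$ and $\phi(M)=0$. The matrix $\hat\Pi=\phi(\hat T)$ is an upper triangular idempotent. Its diagonal part $J$ has entries $0$ and $1$, as these are the only idempotents of $\DQ$. The matrix
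\[
\hat Q=J\hat\Pi+(I-J)(I-\hat\Pi)
\]
is unit upper triangular and satisfies $\hat Q\hat\Pi=J\hat Q$. Hence $\hat Q\hat T\hat Q^{-1}$ is upper triangular and commutes with $J=\phi(\hat Q\hat T\hat Q^{-1})$. Its principal submatrix on the range of $J$ represents the restriction of $\diag(\hat A,M)$ to the range of $\diag(I,0)$. This triangular submatrix is therefore similar to $\hat A$.

By Lemma~\ref{lem:qr}, $\hat{\mathcal L}$ has a Schur decomposition if and only if $\hat A$ has one. The result follows from the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

We have determined the complexity of deciding whether a non-Hermitian DQM has a Schur decomposition. A diagonalizable standard part guarantees one, and the possibility of any fixed number of deflation steps can be tested in polynomial time. Once the standard part has Jordan blocks of order two, the problem is $\ER$-complete, and the number of eigenvalues that can be deflated is NP-hard to approximate within $n^{1-\eta}$. Unless $\mathrm P=\mathrm{NP}$, a polynomial-time QR-type method for DQMs must therefore restrict its inputs, allow its transformations to grow as the residual decreases, or aim at a form other than a triangular one.

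These are worst-case results, and they do not conflict with fast convergence under spectral assumptions such as those of \cite{YQC}. It would be of interest to know whether Theorem~\ref{thm:robust} holds with inverse polynomial residuals, and whether the problem becomes tractable when the standard part has a bounded number of nontrivial Jordan blocks.

\begin{thebibliography}{99}

\bibitem{BBM} A. Bunse-Gerstner, R. Byers and V. Mehrmann, \emph{A quaternion QR algorithm}, Numer. Math., 55 (1989), pp. 83--95.

\bibitem{Col} M. J. Colbrook, \emph{Schur decomposition with logarithmic precision in cubic time up to logarithmic factors}, arXiv:2611.29923, 2026.

\bibitem{CQ} C. Cui and L. Qi, \emph{A power method for computing the dominant eigenvalue of a dual quaternion Hermitian matrix}, J. Sci. Comput., 100 (2024).

\bibitem{CQCW} C. Cui, L. Qi, H. Chen and X. Wang, \emph{A dual quaternion control law for formation control of multiple 3-D rigid bodies}, arXiv:2508.10519, 2025.

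\bibitem{Dan} K. Daniilidis, \emph{Hand-eye calibration using dual quaternions}, Internat. J. Robotics Res., 18 (1999), pp. 286--298.

\bibitem{Fu} M. Fu, \emph{Pole placement via static output feedback is NP-hard}, IEEE Trans. Automat. Control, 49 (2004), pp. 855--857.

\bibitem{Gu} M. Gu, \emph{Finding well-conditioned similarities to block-diagonalize nonsymmetric matrices is NP-hard}, J. Complexity, 11 (1995), pp. 377--391.

\bibitem{Liu} Z. Liu, \emph{Computational complexity of static output feedback stabilization}, arXiv:2610.00390, 2026.

\bibitem{MBO} J. Moro, J. V. Burke and M. L. Overton, \emph{On the Lidskii--Vishik--Lyusternik perturbation theory for eigenvalues of matrices with arbitrary Jordan structure}, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 793--817.

\bibitem{PSS} A. Prasad, P. Singla and S. Spallone, \emph{Similarity of matrices over local rings of length two}, arXiv:1212.6157, 2012.

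\bibitem{QC} L. Qi and C. Cui, \emph{Eigenvalues and Jordan forms of dual complex matrices}, arXiv:2306.12428, 2023.

\bibitem{QCO} L. Qi, C. Cui and C. Ouyang, \emph{Unit dual quaternion directed graphs, formation control and general weighted directed graphs}, arXiv:2401.05132, 2024.

\bibitem{QL} L. Qi and Z. Luo, \emph{Eigenvalues and singular values of dual quaternion matrices}, Pac. J. Optim., 19 (2023), pp. 257--272.

\bibitem{Ren} J. Renegar, \emph{On the computational complexity and geometry of the first-order theory of the reals. Part I}, J. Symbolic Comput., 13 (1992), pp. 255--299.

\bibitem{SS} M. Schaefer and D. \v Stefankovi\v c, \emph{Fixed points, Nash equilibria, and the existential theory of the reals}, Theory Comput. Syst., 60 (2017), pp. 172--193.

\bibitem{Sch} T. J. Schaefer, \emph{The complexity of satisfiability problems}, in Proc. 10th ACM Symposium on Theory of Computing, 1978, pp. 216--226.

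\bibitem{YQC} H. Yang, L. Qi and C. Cui, \emph{The power method for non-Hermitian dual quaternion matrices}, arXiv:2512.01414, 2025.

\bibitem{YHF} C. Yao, B. Hou and X. Feng, \emph{Unitary similarity for dual complex matrices and dual quaternion matrices}, arXiv:2610.30060, 2026.

\bibitem{Zha} F. Zhang, \emph{Quaternions and matrices of quaternions}, Linear Algebra Appl., 251 (1997), pp. 21--57.

\end{thebibliography}
\end{document}
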